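# Beyond Error Balls: The Price of Task Conflict in Certified Descent under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified Robust MGDA accepts a direction only if it descends for every gradient in a set of task-wise error balls. Its progress guarantee therefore ends when the Pareto-stationarity gap reaches the estimation error. We ask how far below this error common descent can still be certified, and determine the minimax threshold for homogeneous clients with finite-variance noise. With one exchange of reports, the threshold depends on how strongly the tasks conflict, and we find this dependence up to absolute constants. With few Byzantine clients and many honest ones, it grows as the fourth root of the effective dimension under mild conflict and as the cube root under strong conflict, whereas the estimation error grows as the square root. The lower bound comes from an attack that hides the estimation error of the tasks' difference in the noise of their sum. With a constant Byzantine fraction, the same attack shows that error balls are optimal. Dividing the same samples between two exchanges removes the cost of conflict and attains the optimal interactive threshold in polynomial time.

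## 1 Introduction

Distributed multi-objective learning improves several losses with one shared model. Let $G=[g_1,\dots,g_S]$ be the honest task gradients at the current model. The multiple-gradient descent algorithm (MGDA) uses the minimum-norm point of their convex hull (Fliege & Svaiter, 2000; Désidéri, 2012). Its norm
$$\Psi=\min_{\lambda\in\Delta_S}\|G\lambda\|$$
is the Pareto-stationarity gap. A vector $v$ with $\langle g_s,v\rangle>0$ for every task exists exactly when $\Psi>0$.

When some clients are Byzantine, the server must find such a vector from corrupted stochastic reports. CR-MGDA (Anonymous, 2026) encloses each task gradient in an error ball and tests candidate directions against the balls. It is guaranteed to succeed when $\Psi$ exceeds a constant multiple of their radius. Its experiments suggest that this is conservative: in 1,027 accepted rounds an empirical ball missed an honest gradient, yet none of these updates was unsafe. A safe update requires only $S$ positive inner products, which raises a question. *Must the server estimate the task gradients in order to certify common descent?*

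The answer depends on task conflict and on the timing of the reports. Suppose that $N$ clients, of which $f$ are Byzantine, have a total budget of $n$ samples. Let $\nu^2$ bound the noise variance in each direction, let $D\nu^2$ bound its total variance, and let $\delta$ be the failure probability. We say that the conflict is at most $\chi$ if $\max_s\|g_s\|\le\chi\Psi$. Define
$$k=f+S+\log\frac1\delta,\qquad m=\min\big\{\chi\sqrt{Df},\,(D^2f)^{1/3}\big\},$$
$$\Phi=k+\sqrt{Dk}+m+D\min\Big\{\frac{\chi^2f}{N},\sqrt{\frac fN}\Big\}.\tag{1}$$
For $\chi=\infty$, each minimum equals its second entry. Table 1 compares the gaps $\tau$ above which descent is certified.

Table 1: Order of $n\tau^2/\nu^2$ for homogeneous clients. The last two rows are sharp under the conditions of Theorem 3.4.

| Certificate | Threshold |
|---|---|
| CR-MGDA with its geometric-median radii | $ND\log(NS/\delta)$ |
| CR-MGDA with optimal estimation radii | $k+D$ |
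| Best protocol with one exchange | $\Phi$ |
| Best protocol with two or more exchanges | $k+\sqrt{Dk}$ |

Our contributions are the following.

- We construct a one-exchange certificate with threshold $\Phi$. It improves on optimal error balls whenever $f\ll N$ and $k\ll D$.
- We prove a matching lower bound at every conflict level $\chi\ge2$. It holds even if the server receives every raw sample.
- We give a polynomial-time certificate with two exchanges whose threshold does not depend on conflict. Further exchanges do not improve it.
- We derive non-convex convergence guarantees under which no honest objective ever increases.

## 2 Related Work

**Multi-objective descent with inexact gradients.** Peitz & Dellnitz (2018) derive common-descent conditions from bounds on the norms of gradient errors. Anonymous (2026) obtains such bounds under Byzantine reports and adds an exact ball test and a recovery program. Chen et al. (2024) study conflict avoidance under sampling noise. We optimize over all certification protocols, including those that do not use error balls.

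**Robust mean estimation.** Median-of-means and spectral methods attain the optimal Euclidean error under finite variance (Lugosi & Mendelson, 2019; Diakonikolas et al., 2020; Depersin & Lecué, 2022). They give the second row of Table 1. The direction-dependent bounds of Lugosi & Mendelson (2020) retain a global error term. Our Lemma A.1 is a version of known stability lemmas (see also Cherapanamjeri & Lee, 2024), and its Gaussian rounding step follows Depersin and Lecué. Stabilizing weights by a strongly convex program is an idea of Kothari et al. (2022). Our two-exchange protocol uses the CAF aggregator of Allouah et al. (2025).

**Testing and Byzantine attacks.** Detecting a nonzero mean is easier than estimating it, and the term $\sqrt{D\log(1/\delta)}$ is the classical detection rate (Baraud, 2002). Narayanan (2022) and Canonne et al. (2023) determine the rates of robust Gaussian mean testing. The latter show that an adversary gains by correlating its points with the honest noise. These results concern one mean and a binary decision, so task conflict does not arise. Our attack exploits correlation across tasks and, like that of Baruch et al. (2019), stays within the honest variation. Checking reports against samples drawn later appears in Zeno (Xie et al., 2019), where the server has trusted data. Here the checking reports are also subject to attack.

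## 3 Certification below the Estimation Error

We define the threshold and state its value, and then present the one-exchange certificate, the matching attack, and the two-exchange certificate. Proofs are in Appendices A–D. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1 Problem Formulation

Fix a model $x$, and let $g_s=\nabla F_s(x)$, where $F_s$ is the honest objective of task $s$.

**Assumption 3.1 (Clients).** *There are $N$ equally weighted clients, each holding all $S$ tasks. An unknown fixed set of at most $f\le N/4$ clients is Byzantine. Each honest client's gradient for task $s$ is within distance $\zeta$ of $g_s$.*

**Assumption 3.2 (Stochastic gradients).** *Each honest client draws an even number $B$ of samples, independently within and across clients. For each task, a sample gives an unbiased estimate of the client's gradient, whose covariance has operator norm at most $\nu^2$ and trace at most $\sigma^2=D\nu^2$, with $D\ge1$. Estimates for different tasks from the same sample may be dependent.*

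Write $n=NB$. The server knows the parameters in these assumptions, and the ambient dimension is arbitrary.

**Exchanges.** In an exchange, the server broadcasts a message, and the honest clients draw some of their unused samples and reply. The Byzantine clients reply last, knowing the instance, the protocol, and all samples drawn so far. A round of CR-MGDA is one exchange. At the end, the server returns a vector or abstains.

**Definition 3.3 (Certification threshold).** *A protocol has threshold $\tau>0$ at conflict $\chi$ if, for every instance and attack, both of the following hold with probability at least $1-\delta$:*

1. *Any returned vector $v$ satisfies $\langle g_s,v\rangle>0$ for every $s$.*
2. *A vector is returned if $\Psi\ge\tau$ and $\max_s\|g_s\|\le\chi\Psi$.*

*Let $\tau_j(\chi)$ be the infimum of the thresholds of randomized protocols with at most $j$ exchanges.*

The first requirement applies whatever the actual conflict. For $\chi=\infty$, abstention certifies that $\Psi<\tau$.

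**Theorem 3.4 (Minimax thresholds).** *Suppose $\zeta=0$, $2\le S\le f+\log(1/\delta)$, $D\ge C$, $\delta\le\max\{f,1\}/(200N)$, and $n\ge C(k+\sqrt{Dk}+m)$. Then, for $\chi\in[2,\infty]$ and up to absolute constants,*
$$\tau_1(\chi)^2\asymp\frac{\nu^2}{n}\Phi,\qquad \tau_j(\chi)^2\asymp\frac{\nu^2}{n}\big(k+\sqrt{Dk}\big)\quad(j\ge2).$$

The theorem combines Theorems 3.6, 3.7 and 3.8 with Proposition 3.9. For bounded $f\ge1$ and $N\ge D^{2/3}$, the dimension factor in $\tau_1$ rises from $D^{1/4}$ to $D^{1/3}$ as $\chi$ rises from $2$ to $D^{1/6}$, and then saturates. For $f\asymp N$, we have $\Phi\asymp k+D$. In that regime, optimal error balls cannot be improved without a second exchange.

### 3.2 Certification in One Exchange

**Blocks.** Each client divides its samples into two halves. Call an integer $K\le n/2$ admissible if $K\le N$ or $N$ divides $K$. A half is cut into $K$ blocks as follows.

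- If $K\le N$, each block pools a separate group of $\lfloor N/K\rfloor$ clients. These groups are called *units*.
- If $K>N$, each client forms $K/N$ blocks of $\lfloor n/(2K)\rfloor$ samples. The units are the clients.

Every block has at least $n/(4K)$ samples. A block is honest if all its clients are honest.

For the first half, take the smallest admissible $K\ge3200(k+\sqrt{Dk}+m)$. For the second, take the smallest admissible $K'\ge3200k$. Denote the block means for task $s$ by $z_{s,j}$ and $z'_{s,j}$. Let $A_*$ be the set of first-half units that contain a Byzantine client. Put
$$\beta=\frac{f}{\min\{K,N\}},\qquad r_0=\zeta+\nu\sqrt{\frac kn},\qquad R_0=\zeta+\nu\sqrt{\frac{k+D}{n}}.$$
For a sufficiently large absolute constant $C_*$, set
$$r=C_*r_0,\qquad R=C_*R_0,\qquad \rho=C_*\big(\zeta+\nu\sqrt{K/n}\big)+R\sqrt{\beta+k/K}.$$
Thus $R$ is the Euclidean estimation radius, and $r$ is the radius along one known direction.

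**Stable aggregation.** Fix a task and a set $A$ of units. Let $w^A\in[0,1]^{K\times K}$ maximize $Q(w)=\sum_{i,j}(w_{ij}-w_{ij}^2/100)$ subject to
$$\sum_{i,j}w_{ij}^2(z_{s,i}-z_{s,j})(z_{s,i}-z_{s,j})^\top\preceq2K^2C_1R_0^2\,I,\tag{2}$$
with $w_{ij}=0$ whenever block $i$ or $j$ belongs to a unit in $A$. The constant $C_1$ is fixed in Appendix B, before $C_*$. Constraint (2) bounds the operator norm of a matrix that is linear in $w$, so the program is convex. Define
$$\omega_i^A=\Big(\frac1K\sum_jw^A_{ij}-0.3\Big)_+,\qquad \hat g_s^A=\frac{\sum_i\omega^A_iz_{s,i}}{\sum_i\omega_i^A},$$
with $\hat g_s^A=0$ if the denominator vanishes. Let $\widehat G^A$ have these columns, and omit the superscript when $A=\varnothing$. The second half supplies the scores $\operatorname{med}_s(v)=\operatorname{median}_j\langle z'_{s,j},v\rangle$.

**Lemma 3.5 (Accuracy and stability).** *Suppose $n\ge C(k+\sqrt{Dk}+m)$, and let $P_U$ project onto $U=\operatorname{span}(g_1,\dots,g_S)$. With probability at least $1-\delta$, the following hold for every task $s$, every $\lambda\in\Delta_S$, and every $A=A_*\cup A'$ with $|A'|\le f$:*
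$$\|\hat g_s-g_s\|\le R,\qquad\|P_U(\hat g_s-g_s)\|\le\rho,\tag{3}$$
$$\|\hat g_s-\hat g_s^A\|\le\sqrt\beta R,\tag{4}$$
$$\big|\operatorname{med}_s(\widehat G^A\lambda)-\langle g_s,\widehat G^A\lambda\rangle\big|\le r\big(\|\widehat G\lambda\|+R\big).\tag{5}$$

More blocks reduce the Byzantine influence in (4), but increase the term $\nu\sqrt{K/n}$ in $\rho$. Balancing these effects produces $m$.

**Descent certificate.** Call a matrix $G'=[g'_1,\dots,g'_S]$ *plausible* if both of the following hold:

1. For every $s$, $\|\hat g_s-g'_s\|\le R$ and $|\langle g'_s,\hat g_s-g'_s\rangle|\le\rho\|g'_s\|$.
2. There is a set $A'$ of at most $f$ units such that (5) holds with $g'_s$ in place of $g_s$, for all $s$, all $\lambda$, and all $A=A'\cup A''$ with $|A''|\le f$.

The server maximizes
$$\mu(v)=\inf_{G'\text{ plausible}}\ \min_s\langle g'_s,v\rangle$$
over vectors of norm at most one in the cone generated by $\widehat G$. It returns the maximizer and its value $\mu$ if a plausible matrix exists and $\mu>0$. Otherwise it abstains.

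**Theorem 3.6 (One-exchange certificate).** *Suppose Assumptions 3.1 and 3.2 hold, $\chi\ge1$, and $n\ge C(k+\sqrt{Dk}+m)$. Put*
$$\bar\tau_1^2=C\big(\zeta^2+\zeta\sigma/\sqrt n+\nu^2\Phi/n\big).$$
*With probability at least $1-\delta$, any returned pair satisfies $\min_s\langle g_s,v\rangle\ge\mu>0$. On the same event, if $\Psi\ge\bar\tau_1$ and $\max_s\|g_s\|\le\chi\Psi$, a pair is returned and $\mu\ge\Psi^2/(4\Psi+12R)$.*

### 3.3 A Cross-Task Attack

Consider two tasks with gradients $g+h$ and $g-h$. A vector $v$ is safe exactly when $\langle g,v\rangle>|\langle h,v\rangle|$, so the server must keep $v$ nearly orthogonal to $h$.

Under a Gaussian prior, the error of the server's best estimate of $h$ is itself Gaussian, and is independent of the observations of $h$. The Byzantine clients know this error. They use it, with a random sign, as the noise in their observations of $g$. This substitution does not change the law of the reports. However, a direction that relies on those observations now has a component along the part of $h$ that the server cannot see.

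**Theorem 3.7 (Cost of conflict).** *Suppose $\zeta=0$, $S\ge2$, $f\ge1$, $D\ge\max\{C,f\}$, and $\delta\le f/(200N)$. For every $\chi\in[2,\infty]$,*
$$\tau_1(\chi)^2\ge\frac{c\nu^2}{n}\Big(m+D\min\Big\{\frac{\chi^2f}N,\sqrt{\frac fN}\Big\}\Big).$$

The proof uses only instances whose gap exceeds the threshold. It therefore applies to finding a safe direction even when no certificate is required. If $D<f$, the expression in parentheses is at most $2f$, and Proposition 3.9 supplies the bound.

### 3.4 Certification in Two Exchanges

The attack requires the Byzantine clients to know all the samples that will be used to judge their reports. A second exchange denies them this knowledge.

**Proposal.** Both halves now use $K'$ blocks, and the first is reported before the second is drawn. Let $\hat g_t$ be the CAF aggregate of the first-half block means for task $t$, with corruption parameter $\lfloor K'/3\rfloor$. The server forms the subspaces
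$$V_0=\operatorname{span}(\hat g_1,\dots,\hat g_S),\qquad V_t=\operatorname{span}(\hat g_t,z_{t,1},\dots,z_{t,K'})\quad(t\in[S]).$$

**Recovery.** Let $p_{s,t}$ be the CAF aggregate of the projections of $z'_{s,1},\dots,z'_{s,K'}$ onto $V_t$. The server solves the second-order cone program
$$\max_{\mu,\ v_t\in V_t}\mu\quad\text{s.t.}\quad\sum_{t=0}^S\|v_t\|\le1,\qquad\mu+r\le\sum_{t=0}^S\langle p_{s,t},v_t\rangle\quad(s\in[S]).\tag{6}$$
It returns $v=\sum_tv_t$ and $\mu$ if $\mu>0$, and abstains otherwise.

**Theorem 3.8 (Two-exchange certificate).** *Suppose Assumptions 3.1 and 3.2 hold and $n\ge Ck$. Put $\bar\tau_2=12\sqrt{rR}$. With probability at least $1-\delta$, any returned pair satisfies $\min_s\langle g_s,v\rangle\ge\mu>0$. On the same event, if $\Psi\ge\bar\tau_2$, a pair is returned and $\mu\ge\Psi^2/(4\Psi+12R)$.*

No bound on the task gradients is required. For $\zeta=0$, we have $\bar\tau_2^2\asymp\nu^2(k+\sqrt{Dk})/n$. This matches the cost of detecting a single nonzero gradient.

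**Proposition 3.9 (Detection bound).** *Suppose $\zeta=0$, $D\ge C$, $\delta\le1/10$, and $k_0:=f+\log(1/\delta)\le n$. For every $j\ge1$ and $\chi\ge1$,*
$$\tau_j(\chi)^2\ge c\nu^2\big(k_0+\sqrt{Dk_0}\big)/n.$$

## 4 Convergence Analysis

Both certificates return a margin, which determines a safe step size. In each round, run one of the protocols on fresh samples. Update $x\leftarrow x-(\mu/L)v$ if a pair is returned, and keep $x$ otherwise. The proof of the following result is in Appendix E.

**Theorem 4.1 (Non-convex convergence).** *Suppose each $F_s$ is $L$-smooth and $\Delta_0:=\max_s[F_s(x^0)-\inf F_s]<\infty$. Suppose that, conditionally on the past, every round satisfies the assumptions of Theorem 3.6 with $\chi=\infty$, or every round satisfies those of Theorem 3.8. Let $\bar\tau$ be the corresponding threshold. With probability at least $1-T\delta$, no honest objective increases during $T$ rounds, and for every $\varepsilon\ge\bar\tau$ the number of rounds with $\Psi\ge\varepsilon$ is at most*
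$$\frac{32L\Delta_0(\varepsilon+3R)^2}{\varepsilon^4}.$$

Above the estimation radius $R$, this is the usual $O(L\Delta_0/\varepsilon^2)$ bound. Between $\bar\tau$ and $R$, safe progress continues with smaller steps.

## 5 Conclusion

Common descent can be certified at gaps polynomially smaller than the gradient estimation error. In one exchange, Byzantine clients turn task conflict into a statistical cost, which (1) determines up to constants. A second exchange removes this cost.

The one-exchange certificate enumerates sets of suspected clients, and we do not claim that it runs in polynomial time. Our upper bounds allow heterogeneity and any number of tasks, but we prove sharpness only under the conditions of Theorem 3.4.

## A Concentration of Block Means

**Lemma A.1.** *Let $\xi_1,\dots,\xi_K$ be independent centered vectors whose covariances have operator norm at most $1$ and trace at most $D$.*

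*(a) For $b,x>0$, the variable $Z=\sup_{\|u\|\le1}\sum_j\min\{\langle\xi_j,u\rangle^2/b^2,1\}$ satisfies*
$$\Pr(Z\ge x)\le(eE/x)^x,\qquad E=K/b^2+4\sqrt{KD}/b.$$

*(b) For $\ell>0$, with probability at least $1-e^{-\ell/8}$, some set $J$ with $|J|\ge K-\ell$ satisfies $\sum_{j\in J}\xi_j\xi_j^\top\preceq CK(1+D/\ell)I$.*

*Proof.* (a) The map $y\mapsto\min\{y^2/b^2,1\}$ is $2/b$-Lipschitz. Symmetrization and contraction give $\mathbb EZ\le E$. A supremum of sums of independent $[0,1]$-valued terms is self-bounding, so $\log\mathbb Ee^{\vartheta Z}\le(e^\vartheta-1)\mathbb EZ$ (Boucheron et al., 2013, Theorem 6.12). For $x>E$, apply Markov's inequality with $\vartheta=\log(x/E)$. For $x\le E$, the claim is trivial.

(b) Take $b=C(\sqrt{K/\ell}+\sqrt{KD}/\ell)$, so that $E\le\ell/(8e^2)$. By (a), $Z\le\ell/8$ with the stated probability.

Let $M\succeq0$ have trace one, and let $y\sim\mathcal N(0,M)$. A standard normal variable $\gamma$ satisfies $\mathbb E\min\{\gamma^2,1\}\ge1/2$. Hence
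$$\sum_j\min\Big\{\frac{\xi_j^\top M\xi_j}{b^2},1\Big\}\le2\,\mathbb E_y\sum_j\min\Big\{\frac{\langle\xi_j,y\rangle^2}{b^2},1\Big\}\le2Z\,\mathbb E\max\{1,\|y\|^2\}\le\frac\ell2.$$
The left side is the minimum over $w\in[0,1]^K$ of $\sum_j[w_j\xi_j^\top M\xi_j/b^2+1-w_j]$. By the minimax theorem, one vector $w$ satisfies
$$b^{-2}\Big\|\sum_jw_j\xi_j\xi_j^\top\Big\|+\sum_j(1-w_j)\le\ell/2.$$
The set $J=\{j:w_j\ge1/2\}$ omits at most $\ell$ indices, and $\|\sum_J\xi_j\xi_j^\top\|\le\ell b^2\le CK(1+D/\ell)$. □

**Application to blocks.** In a half with $K$ blocks, an honest block mean equals $g_s$, plus a fixed vector of norm at most $\zeta$, plus centered noise. The noise divided by $2\nu\sqrt{K/n}$ satisfies the hypotheses of Lemma A.1. After projection onto a subspace $V$, its trace is at most $\min\{D,\dim V\}$.

Let $V$ be independent of the honest samples in this half, and let $\ell\ge32k$. With probability at least $1-e^{-4k}$, a set $J$ consisting of all but at most $\ell$ honest blocks satisfies
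$$\frac1K\sum_{j\in J}\langle z_{s,j}-g_s,u\rangle^2\le C\Big[\zeta^2+\frac{\nu^2K}n\Big(1+\frac{\min\{D,\dim V\}}\ell\Big)\Big]\tag{7}$$
for every unit $u\in V$. Each upper-bound proof below uses at most $S^2+4S$ events of failure probability at most $e^{-4k}$. They hold together with probability at least $1-\delta$.

## B Proofs and Derivations for Section 3.2

### B.1 Proof of Lemma 3.5

Fix a task $s$. For a unit vector $u$, write $a_i=\langle z_{s,i}-g_s,u\rangle$. We have $\beta\le1/4$ and $K\le C(k+D)$. Apply (7) to the whole space with $\ell=K/100$. This gives a set $J$ of honest blocks with
$$|J|\ge0.74K,\qquad\sum_{j\in J}a_j^2\le C_1KR_0^2\quad\text{for every unit }u,$$
which fixes $C_1$. Since $\sum_{i,j\in J}(a_i-a_j)^2\le2|J|\sum_Ja_j^2$, the indicator of $J\times J$ satisfies (2). Decreasing entries of $w$ preserves (2). Below, $A$ is either empty or of the form in the lemma.

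**Total weight.** For $A=\varnothing$, optimality gives $\sum w_{ij}\ge0.99|J|^2$, and therefore $\sum_i\omega_i\ge0.24K$.

For $A\supseteq A_*$ with $|A|\le2f$, there remain $yK$ blocks with $y\ge1/2$. They are all honest, and at least $(y-0.01)K$ of them lie in $J$. Hence
$$\sum_i\omega_i^A\ge\big[0.99(y-0.01)^2-0.3y\big]K\ge K/12.$$
In both cases, the normalized weights $\pi^A=\omega^A/\sum_i\omega_i^A$ are at most $12/K$.

**Second moments on the support.** If $\omega_i^A>0$, then $\sum_{j\in J}w^A_{ij}\ge0.04K$. The triangle and Cauchy–Schwarz inequalities give
$$0.04K|a_i|\le\sqrt K\Big(\sum_j(w^A_{ij})^2(a_i-a_j)^2\Big)^{1/2}+\sqrt{C_1}KR_0.$$
Squaring, summing over $i$, and using (2), we obtain
$$\sum_{i:\,\omega_i^A>0}a_i^2\le CKR_0^2.\tag{8}$$

**Accuracy.** Equation (8) and $\pi_i\le12/K$ give $\|\hat g_s-g_s\|\le CR_0$.

Apply (7) again, with $V=U$ and $\ell=32k$, and let $u\in U$. The blocks in the resulting set contribute at most $C(\zeta+\nu\sqrt{K/n})$ to $\sum_i\pi_i|a_i|$. There are at most $\beta K+32k$ other blocks. By (8) and Cauchy–Schwarz, they contribute at most $CR_0\sqrt{\beta+k/K}$. This proves (3).

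**Stability.** Obtain $w'$ from $w=w^\varnothing$ by setting the rows and columns belonging to $A$ to zero. At most $4\beta K^2$ entries change, so
$$Q(w')\ge Q(w)-4\beta K^2\ge Q(w^A)-4\beta K^2.$$
The matrix $w'$ is feasible for the program defining $w^A$. Strong concavity gives $\|w'-w^A\|_F^2\le400\beta K^2$. Thus $\|w-w^A\|_F^2\le C\beta K^2$ and $\|\omega-\omega^A\|^2\le C\beta K$.

Both weight vectors have entries in $[0,1]$ and sums at least $K/12$. Consequently,
$$\|\pi-\pi^A\|\le C\|\omega-\omega^A\|/K\le C\sqrt{\beta/K}.$$
Applying (8) on both supports yields $\|\hat g_s-\hat g_s^A\|\le C\sqrt\beta R_0$, which proves (4).

**Scores.** For $A\supseteq A_*$, the matrix $\widehat G^A$ depends only on honest first-half samples. Condition on these samples, and write
$$\widehat G^A\lambda=\widehat G^{A_*}\lambda+(\widehat G^A-\widehat G^{A_*})\lambda.$$
The two summands lie in fixed subspaces of dimension at most $S\le K'$. Apply Lemma A.1(a) to the normalized second-half noise projected onto each subspace, with $x=K'/100$.

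For the first subspace, take $b=C$. Except with probability $e^{-4k}$, for every $u$ in this subspace, at most $K'/100$ honest blocks have $|\langle z'_{s,j}-g_s,u\rangle|>Cr_0\|u\|$.

The second subspace is zero if $f=0$. Otherwise take $b=C/\sqrt\beta$, so that $eE/x\le\sqrt\beta/e$. The same conclusion holds with $Cr_0/\sqrt\beta$ in place of $Cr_0$, except with probability $(\sqrt\beta/e)^{32k}$. There are at most $(e/\beta)^f$ choices of $A'$. The conclusion therefore holds for all of them, except with probability $e^{-4k}$.

By stability, the second summand has norm at most $C\sqrt\beta R_0$, and the first has norm at most $\|\widehat G\lambda\|+CR_0$. At most $K'/4$ blocks are not honest. More than half of the blocks therefore satisfy
$$|\langle z'_{s,j}-g_s,\widehat G^A\lambda\rangle|\le Cr_0(\|\widehat G\lambda\|+R_0).$$
The median satisfies the same bound, which proves (5). □

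### B.2 Proof of Theorem 3.6

Work on the event of Lemma 3.5. The true matrix is plausible with $A'=A_*$, so every returned margin is valid. Put $\eta=\sqrt\beta R$, and note that $\eta,r\le\rho$.

**Comparison with a plausible matrix.** Let $G'$ be plausible with set $A'$. Both $G$ and $G'$ satisfy (5) for $A=A_*\cup A'$. Together with (4), this gives, for $v=\widehat G\lambda$,
$$|\langle g'_s-g_s,v\rangle|\le2r(\|v\|+R)+\eta\|g'_s-g_s\|.\tag{9}$$

We have $\|g'_s-g_s\|\le2R$. For a second bound, take $v=\hat g_s$ and write $a=\|g'_s\|$ and $b=\|g_s\|$. The first plausibility condition, (3), and (9) imply
$$a^2-\rho a\le b^2+\rho b+2r(b+2R)+\eta(a+b).$$
Hence $a\le C(b+\rho+\sqrt{rR})$. Since $b\le\chi\Psi$, equation (9) yields
$$\mu(v)\ge\min_s\langle g_s,v\rangle-2r\|v\|-H,\qquad H=C\big(\rho^2+rR+\eta\min\{\chi\Psi,R\}\big).$$

**Existence of a certified direction.** Let $\vartheta=\Psi^2/(4\Psi+12R)$. The function $\langle G\lambda',\widehat G\lambda\rangle-(2r+\vartheta)\|\widehat G\lambda\|$ is linear in $\lambda'$ and concave in $\lambda$. Exchange the maximum over $\lambda$ with the minimum over $\lambda'$, and then choose $\lambda=\lambda'$. By (3),
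$$\max_{v\in\operatorname{conv}\widehat G}\big[\mu(v)-\vartheta\|v\|\big]\ge\min_{y\in\operatorname{conv}G}\big[\|y\|^2-\rho\|y\|-(2r+\vartheta)(\|y\|+R)-H\big].$$
Here $\|y\|\ge\Psi$, so $\vartheta(\|y\|+R)\le\|y\|^2/4$. With $\varphi(x)=\min\{\chi^2x,\sqrt x\}$, the right side is positive whenever
$$\Psi^2\ge C\big(\rho^2+rR+R^2\varphi(\beta)\big).\tag{10}$$
In that case some nonzero $v\in\operatorname{conv}\widehat G$ satisfies $\mu(v/\|v\|)>\vartheta$.

**Evaluation of the threshold.** The function $\varphi$ is increasing and subadditive, and $x\le\varphi(x)\le1$ on $[0,1]$. Since $K\ge m$, we have $D\varphi(f/K)\le K$. Therefore
$$D\beta\le D\varphi(\beta)\le K+D\varphi(f/N)\le C\Phi.$$
Also $(k+D)k/K\le k+\sqrt{Dk}$, and
$$rR\le C\big(\zeta^2+\zeta\sigma/\sqrt n+\nu^2(k+\sqrt{Dk})/n\big).$$
Substitution shows that $\Psi\ge\bar\tau_1$ implies (10). □

## C Proof of Theorem 3.7

We specify the sample gradients directly. A sample gradient $X$ is realized at $x=0$ by the loss $\langle X,x\rangle+\|x\|^2/2$. The Byzantine clients will fabricate samples and follow the protocol on them. We may thus give the server all samples, real and fabricated.

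**Parameters.** Rescale so that $\nu=2$, and work in dimension $d=\lfloor D\rfloor$. Let $\varphi$ be as in Appendix B.2. Since $D\ge f$, we have $f\le m\le D$ and $D\varphi(f/m)=m$. Set
$$q_0=\frac{\min\{m,N\}}f,\qquad u=\frac{\varphi(1/q_0)}{1024},\qquad p=\begin{cases}m/n,&m<N,\\1,&m\ge N,\end{cases}$$
$$\alpha=\frac u{np},\qquad\gamma=\frac1n\min\Big\{1,\frac{\chi^2u}{16}\Big\}.$$
These choices give
$$1\le q_0\le D,\qquad 1024\,uD=\max\{m,D\varphi(f/N)\},\qquad64q_0u^2\le n\gamma.\tag{11}$$

**Instances.** Draw $\theta\sim\mathcal N(0,\alpha I)$ and $h\sim\mathcal N(0,\gamma I)$ independently. A sample consists of
$$X=b(\theta+Z)/\sqrt p,\qquad Y=h+Z',$$
where $b\sim\operatorname{Bernoulli}(p)$ and $Z,Z'\sim\mathcal N(0,I)$ are independent. Its two task gradients are $X+Y$ and $X-Y$, and any further tasks duplicate the first. Their means are $g_\pm=\sqrt p\,\theta\pm h$, and their covariances equal $2I+(1-p)\theta\theta^\top$.

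By chi-square concentration, except with probability $3e^{-cD}$,
$$0.9\sqrt{\alpha d}\le\|P_{h^\perp}\theta\|\le\|\theta\|\le1.1\sqrt{\alpha d},\qquad\|h\|\le1.1\sqrt{\gamma d}.\tag{12}$$
If $p<1$, then $\alpha d\le1/1024$. Thus Assumption 3.2 holds on (12) in both cases. Moreover,
$$\Psi^2\ge p\|P_{h^\perp}\theta\|^2\ge0.81\,ud/n,\qquad\frac{\|g_\pm\|}\Psi\le\frac{11}9\Big(1+\frac\chi4\Big)\le\chi.$$
By (11), it suffices to show that the server abstains or is unsafe, with (12) holding, with probability greater than $\delta$.

**Activity patterns.** Call a sample active if $b=1$, and call a client active if it has an active sample. Among the $f$ Byzantine clients, designate $a=\lceil f/2\rceil$ as *attackers*. They draw their indicators $b$ conditionally on being active. Between $0$ and $a-1$ other Byzantine clients do the same, so that the total number of active clients is a multiple $qa$ of $a$. This is possible because $f-a\ge a-1$. The remaining Byzantine clients set all their indicators to zero.

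Assign all roles to client identities by a uniform permutation. Every active client's pattern has the same conditional law. Given all the indicators, the attackers are therefore a uniform $a$-subset of the active clients.

Let $M$ be the number of active samples. If $p<1$, then $\mathbb EM\le np+f\le2m$, since a binomial variable conditioned to be positive has mean at most $1+Bp$. Also $q\le M/a$. If $p=1$, then $M\le n$ and $q\le2N/f$. In both cases, with probability at least $1/2$,
$$M\le4np,\qquad q\le8q_0.\tag{13}$$
Condition on indicators satisfying (13).

**The attack.** The Byzantine clients generate their $Y$'s as honest clients would. Let $\hat h$ be the posterior mean of $h$ given all $n$ of the $Y$'s. Then $h-\hat h$ is independent of the $Y$'s and has law $\mathcal N(0,\gamma'I)$, where
$$\gamma'=\frac\gamma{1+n\gamma}\ge\frac\gamma2.$$
The attackers draw a uniform sign $\epsilon$ and set $W=\epsilon(h-\hat h)/\sqrt{\gamma'}$. For their active samples, they draw standard Gaussian $Z$'s conditioned on the sum, divided by the square root of the number of terms, being $W$. All other $Z$'s are drawn independently. Given the instance, the honest samples have the prescribed law.

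Given $\epsilon$ and the attackers' identities, $W$ is standard Gaussian and is independent of $\theta$, the $Y$'s, and the other $Z$'s. Hence all the $Z$'s are independent standard Gaussians, independent of $\theta$ and the $Y$'s. Their joint law with $\theta$ and the $Y$'s does not depend on $\epsilon$ or on the attackers' identities.

Complete the attackers to a uniformly random ordered partition of the active clients into $q$ groups of size $a$. Let $j_*$ be the index of the attackers' group. Let $W_j$ be the sum of the $Z$'s over the $n_j$ active samples of group $j$, divided by $\sqrt{n_j}$. Given the partition, $\theta$, the $Y$'s, the $Z$'s, and the protocol's randomness, the pair $(j_*,\epsilon)$ is uniform on $[q]\times\{\pm1\}$. Furthermore,
$$h=\hat h+\epsilon\sqrt{\gamma'}\,W_{j_*}.\tag{14}$$

**Failure of the server.** Let $v$ be the output, with $v=0$ for abstention. The centered Gaussian vector $\theta-\alpha\sum_{i\text{ active}}Z_i$ is uncorrelated with every observed $\theta+Z_l$, and is independent of the $Y$'s. It is therefore independent of $v$. With probability at least $1/2$, its inner product with $v$ is nonpositive. On that event,
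$$\sqrt p\,\langle\theta,v\rangle\le\alpha\sqrt p\sum_j\sqrt{n_j}\langle W_j,v\rangle\le\alpha\sqrt{pqM}\max_j|\langle W_j,v\rangle|.$$
Equations (11) and (13) give $\alpha^2pqM\le32q_0u^2/n\le\gamma'$.

With conditional probability at least $1/(2q)$, the index $j_*$ attains this maximum and the two terms of (14) have inner products with $v$ of the same sign. Then $|\langle h,v\rangle|\ge\sqrt p\langle\theta,v\rangle$, so $\min_\pm\langle g_\pm,v\rangle\le0$.

The server thus abstains or is unsafe, with (12) holding, with probability at least
$$\frac12\cdot\frac12\cdot\frac1{16q_0}-3e^{-cD}\ge\frac1{128q_0}\ge\frac f{128N}>\delta.$$
Here we used $q_0\le D$ and $D\ge C$. By averaging, some fixed instance satisfying (12) and some fixed Byzantine set have failure probability greater than $\delta$. □

## D Proofs and Derivations for Section 3.4

### D.1 Proof of Theorem 3.8

We use the following guarantee (Allouah et al., 2025, Section 4.2). Given $K'$ vectors and a parameter $F<K'/2$, CAF runs in polynomial time. For every subset of $K'-F$ inputs, with mean $\bar z$ and empirical covariance $\Sigma$, its output satisfies
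$$\|\mathrm{CAF}-\bar z\|^2\le\frac{6F}{K'-F}\Big(1+\frac F{K'-2F}\Big)^2\|\Sigma\|.$$
For $F=\lfloor K'/3\rfloor$, the factor is at most $12$. Suppose that at least $0.73K'$ inputs have second moment at most $b^2$ about a point, in every direction. It follows that CAF is within $Cb$ of that point.

**Good events.** For each task $t$, apply (7) to the first half with $\ell=K'/100$, once on the whole space and once on $U=\operatorname{span}(g_1,\dots,g_S)$. The two sets share at least $0.73K'$ blocks. The mean $\bar z_t\in V_t$ of these blocks satisfies
$$\|\bar z_t-g_t\|\le R,\qquad\|P_U(\bar z_t-g_t)\|\le r.$$
The CAF guarantee gives $\|\hat g_t-g_t\|\le R$.

Each $V_t$, including $V_0$, has dimension at most $K'+1$ and is fixed before the second half is drawn. Applying (7) to the second half and using CAF gives $\|p_{s,t}-P_{V_t}g_s\|\le r$ for all $s,t$.

**Validity.** Whenever $v_t\in V_t$ and $\sum_t\|v_t\|\le1$, the vector $v=\sum_tv_t$ satisfies
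$$\Big|\sum_t\langle p_{s,t},v_t\rangle-\langle g_s,v\rangle\Big|\le r.$$
Hence every feasible point of (6) has $\langle g_s,v\rangle\ge\mu$ for all $s$.

**Margin.** Let $\mathcal V$ be the compact convex set of these sums $v$. By the last display and the minimax theorem,
$$\mu\ge\min_{\lambda\in\Delta_S}\max_{v\in\mathcal V}\langle G\lambda,v\rangle-2r.$$
For $y=G\lambda$, take $v_0=\widehat G\lambda$ and $v_t=\lambda_t(\bar z_t-\hat g_t)$. Their norms sum to at most $\|y\|+3R$. Their sum is $\sum_t\lambda_t\bar z_t$, whose inner product with $y$ is at least $\|y\|^2-r\|y\|$.

Rescale these vectors into $\mathcal V$. Since $\|y\|\ge\Psi\ge12\sqrt{rR}\ge12r$, we obtain
$$\mu\ge\frac{\Psi^2}{2(\Psi+3R)}-2r\ge\frac{\Psi^2}{4(\Psi+3R)}.$$
The last step uses $8r\Psi+24rR\le\Psi^2$. □

### D.2 Proof of Proposition 3.9

Set $\nu=1$, and give all tasks the same sample gradient, so that $\Psi=\|g_1\|$. The construction hides the signal in coincidences, as in Paninski (2008).

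Let $\kappa=\log(1/\delta)$, or let $\kappa=f$ when $f\ge1$. Choose $a>0$ with $Da\min\{1,a\}=\kappa/100$, and put $p=a/n\le1$. Then $Da\ge c(\kappa+\sqrt{D\kappa})$. It suffices to rule out a threshold with $\tau^2\le Dp/4$ for each choice of $\kappa$.

There are $d_0$ live coordinates. In every sample, each live coordinate is independently nonzero with probability $p$, and then has magnitude $1/\sqrt p$. All other coordinates vanish.

- In world 0, every nonzero entry has an independent uniform sign. Thus $g_1=0$, and every returned vector is unsafe.
- In world 1, each live coordinate has one uniform sign, shared by all samples. Thus $\|g_1\|^2=d_0p$.

Assumption 3.2 holds when $d_0\le D$. Arrange the samples as the rows of a matrix. Call a column *single* if it has exactly one nonzero entry, and *repeated* if it has more. If $\mathbb Ed_0\le D$, the expected number of nonzero entries in repeated columns is at most $\kappa/100$.

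**Confidence term.** Take $\kappa=\log(1/\delta)$, $d_0=\lfloor D\rfloor$, and no Byzantine clients. A column with $j\ge1$ nonzero entries contributes a factor of at most $2^{j-1}$ to the likelihood ratio of world 1 to world 0. By Markov's inequality, this ratio is at most $2^{\kappa/10}$ with probability at least $0.9$ in world 1.

The protocol returns a vector with probability at least $0.9$ in world 1. It therefore does so in world 0 with probability at least $0.8\cdot2^{-\kappa/10}>\delta$, a contradiction.

**Byzantine term.** Take $\kappa=f$ and $d_0\sim\operatorname{Poisson}(D/2)$. Choose the live coordinates uniformly among $\lceil2D\rceil$ coordinates, and choose the Byzantine set uniformly. For $D\ge C$, we have $D/4\le d_0\le D$ with probability at least $0.99$.

The honest columns form a Poisson process, so the single and repeated columns are independent. For each honest row and each sign, the number of single columns is Poisson with mean
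$$(D/4)\,p(1-p)^{(N-f)B-1},$$
independently of the other counts and in both worlds.

The Byzantine clients fabricate their data in advance on uniformly chosen non-live coordinates, and then follow the protocol. They create single columns for their own rows at the same rate. They also draw an independent copy of the honest repeated columns from the *other* world. They assign the clients involved in this copy to distinct Byzantine clients, uniformly at random.

Each of the two repeated parts involves more than $f$ clients with probability at most $0.01$. The total number of coordinates required is dominated by $\operatorname{Poisson}(D)$, so it exceeds $2D$ with probability at most $0.01$. On these exceptional events, define the experiment arbitrarily.

In either world, the data can thus be coupled, except with probability $0.03$, to the following array. It has single columns at the common rate on all rows. It has independent repeated parts from worlds 0 and 1, placed on disjoint uniformly chosen clients. Its coordinates are uniformly permuted.

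The two data laws are therefore within total variation distance $0.06$, whatever the number of exchanges. Yet the protocol returns a vector with probability at least $0.89$ in world 1 and at most $0.11$ in world 0. This is a contradiction. □

## E Proof of Theorem 4.1

Apply Theorem 3.6 or 3.8 conditionally in each round. With probability at least $1-T\delta$, its conclusions hold in all $T$ rounds. Since $\|v\|\le1$ and $\langle g_s,v\rangle\ge\mu$, smoothness gives
$$F_s\Big(x-\frac\mu Lv\Big)\le F_s(x)-\frac{\mu^2}{2L}$$
for every task and every executed update. Hence no objective increases, and the squared margins sum to at most $2L\Delta_0$.

The function $y\mapsto y^2/(4y+12R)$ is increasing. Every round with $\Psi\ge\varepsilon\ge\bar\tau$ therefore has $\mu\ge\varepsilon^2/(4\varepsilon+12R)$. Dividing $2L\Delta_0$ by the square of this lower bound proves the claim. □
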